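# Sparsest Capacity-Achieving Codes for Some Index Coding Problems with Symmetric Neighboring Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—In index coding with symmetric neighboring interference there are $K$ messages, and each receiver lacks the $U$ messages before and the $D$ messages after the one it wants. Vaddi and Rajan achieved the capacity $1/(D+1)$ for $U<g=\gcd(K,D+1)$ with adjacent independent row (AIR) matrices. We show that these matrices are as sparse as possible, and ask how sparsity depends on $U$. The answer is governed by the distance $\delta$ from $K$ to the nearest multiple of $D+1$. For $4(U+1)\le D+1<K/3$, we prove that the capacity is $1/(D+1)$ and find the least encoding and decoding weights of a code of rate $D+1$. Both equal $K+D+1-g$ if $\delta=0$ or $U<\delta$, and both equal $K+D+1+\delta$ otherwise. The lower bounds hold for vector and nonlinear codes. One explicit code attains both minima over every field. It is a scalar code in the first case and a vector code in the second.

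## I. Introduction and Background

In an index coding problem [1], [2], a transmitter broadcasts functions of several messages to receivers that already know some of them. The single unicast index coding problem with symmetric neighboring interference (SNI-SUICP) has messages $x_0,\dots,x_{K-1}$ and receivers $R_0,\dots,R_{K-1}$. Receiver $R_k$ wants $x_k$ and knows every message other than

$$x_{k-U},\dots,x_{k-1},\ x_k,\ x_{k+1},\dots,x_{k+D}.$$

Here $0\le U\le D$ and $U+D<K$. The rate of a code is the number of broadcast symbols divided by the number of symbols in one message. The capacity is the reciprocal of the infimum of the rates.

Maleki, Cadambe and Jafar [3] showed that the capacity is at most $1/(D+1)$, with equality as $K\to\infty$. Blasiak, Kleinberg and Lubetzky [4] solved the case $U=D=1$. Vaddi and Rajan [5] proved that the $K\times(D+1)$ AIR matrix gives a code of rate $D+1$ over every field when $U<\gcd(K,D+1)$. Up to transposition, the same matrices occur in the burst erasure codes of Hollmann and Tolhuizen [8]. Vector codes from AIR matrices were given for all $U$ in [6] and optimized in [7]. They reach rate $D+1$ only under the same gcd condition.

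AIR matrices have few nonzero entries, and [5] also counts the broadcast symbols that each receiver uses. This suggests two questions. How much interference can a code of rate $D+1$ tolerate while remaining as sparse as an AIR matrix? What does further interference cost?

Low-density and locally decodable index codes were studied for random graphs by Haviv and Langberg [9]. The closest exact result that we know is due to Natarajan, Dau, Krishnan and Lalitha [10]. They found the rate–locality trade-off of linear codes for directed cycles, which are the case $U=0$, $K=D+2$.

Throughout, we write

$$n=D+1,\qquad u=U+1,\qquad g=\gcd(K,n),\qquad \delta=\min_{j\in\mathbb Z}|K-jn|.$$

Thus $0\le\delta\le n/2$, and $g$ divides $\delta$. If $\delta>0$, then $\delta$ is the first remainder, taken with least absolute value, in the Euclidean algorithm for $K$ and $n$, whereas $g$ is the last nonzero one.

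### A. Contributions

The encoding and decoding weights are defined in Section II. For a scalar linear code, they are the number of nonzero entries of the encoding matrix and the total number of broadcast symbols read by the receivers.

- Both weights of every code of rate $n$ are at least $K+n-g$. This is the encoding weight of the AIR matrix.
- If $K>2n$ and $U\ge\delta\ge1$, both weights are at least $K+n+\delta$.
- If $4u\le n<K/3$, we construct a code of rate $n$ that meets the applicable bound. This determines the capacity and both minimum weights throughout that range.
- Suppose $\delta\ge1$, and either $3\delta\le n<K/3$ or $K\ge2n^2$. Then a code of rate $n$ as sparse as the AIR matrix exists if and only if $U<\delta$.

For instance, when $K=1033$ and $D=99$, the gcd condition allows only $U=0$. A scalar code with the same number of ones as the AIR matrix, 1132, tolerates $U=32$. For $U=33$, every code of rate 100 has weight at least 1166.

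Section II defines the weights, and Section III constructs codes from weighted graphs. Section IV contains the main results, and Section V concludes. The longer proofs are in the appendices. Subscripts and positions are taken modulo $K$, and $[i:j]=\{i,\dots,j\}$.

## II. Encoding and Decoding Weights

Each message consists of $b$ *message symbols* from a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. The symbols of $x_k$ have *position* $k$. The encoder is an arbitrary map producing $N$ *code symbols* in $\mathcal A$. Each symbol of $x_k$ must be recovered, for all values of the messages, from the side-information of $R_k$ and a fixed set of code symbols, which it is said to *read*. The rate is $N/b$, and the code is *scalar* if $b=1$.

**Definition 1.** The *encoding graph* joins each message symbol to the code symbols that depend on it. The *decoding graph* joins it to the code symbols that it reads. The *encoding weight* $W_e$ and the *decoding weight* $W_d$ are the numbers of edges of these graphs, divided by $b$.

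For scalar codes, $W_d/K$ is the average locality of [10]. For vector codes the notions differ, since we count a code symbol once for each message symbol that reads it.

**Lemma 1.** The $K\times n$ AIR matrix has $K+n-g$ ones.

*Proof.* The construction in [5] repeatedly places a largest possible square identity matrix at one end of the unfilled rectangle. The last square has side $g$. A square of side $s$ contributes $s$ ones and reduces the sum of the two sides of the rectangle by $s$, except that the last square reduces it by $2g$. ∎

A *window* is a set of $n$ consecutive positions. The next lemma is a form of the acyclic subgraph argument of [2].

**Lemma 2.** Let $S$ be a set of message symbols in one window, and fix all other message symbols. In either graph, the values of the neighbors of $S$ determine $S$. In particular, $S$ has at least $|S|$ neighbors.

*Proof.* Suppose two assignments differ only on $S$ and agree on the neighbors of $S$. Let $k$ be the first position of the window at which they differ, and let $v$ be a differing symbol there. All differences lie in $[k:k+D]$, so $R_k$ has the same side-information in both assignments. The code symbols read by $v$ also agree. For the decoding graph this is the hypothesis, and for the encoding graph the whole codewords agree. Hence $v$ is decoded wrongly in one assignment. ∎

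Lemma 2 recovers the bound $N\ge nb$ of [3]. For a code of rate $n$, it also gives the following properties.

- **(P1)** When the messages outside a window are fixed, the encoder is a bijection from the contents of the window to $\mathcal A^{nb}$.
- **(P2)** In either graph, every code symbol has a neighbor in every window.
- **(P3)** In either graph, every message symbol has a neighbor. Two message symbols of degree one with the same neighbor do not lie in a common window.

## III. Index Codes from Weighted Graphs

**Definition 2.** A *weighted graph* is a finite directed multigraph without loops, in which each edge has an integer weight at each of its two ends. These two weights are at least $u$ and add up to $n$. The *load* $s(a)$ of a vertex $a$ is the sum of the weights at $a$. We require $s(a)\le K$ and $s(a)\equiv K\pmod n$.

The vertex $a$ has the following *gaps*, of total length $K$:

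- an *in-gap* for each entering edge and an *out-gap* for each leaving edge, of length equal to the weight of that edge at $a$;
- $(K-s(a))/n$ *long gaps*, each of length $n$.

An *arrangement* of $a$ is a cyclic order of its gaps with two properties.

- **(A1)** Every out-gap is immediately preceded by a long gap.
- **(A2)** Every in-gap is immediately followed by a long gap or by an in-gap. In the latter case the two in-gaps have total length at least $n$.

**Remark 1.** An arrangement exists if the number of long gaps is at least the in-degree and at least the out-degree. Use blocks of the form (in-gap, long gap, out-gap), omitting an in-gap or out-gap when none remains. A graph of maximum degree at most four can be oriented, along Euler trails, so that all in-degrees and out-degrees are at most two. With this orientation, two long gaps at each vertex suffice.

**Lemma 3.** Suppose a weighted graph with $V$ vertices and $E$ edges has an arrangement at every vertex. Then, over every finite abelian group, there is a code of rate $n$ with $b=KV/n$ and

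$$W_e=W_d=K+\frac{nE}{V}.$$

Each code symbol is a sum of message symbols. Each message symbol occurs in at most two code symbols and reads at most two. If the graph is a tree with $n/g$ vertices, there is a scalar code with the same weights and properties.

*Proof.* See Appendix A. ∎

The weights resemble the divisions in the muffin problem [11], where equal objects are shared evenly without creating small pieces. Here the smallest piece determines how much interference the code tolerates.

## IV. Sparsest Optimal Index Codes for SNI-SUICP

**Theorem 1.** Every code of rate $n$ satisfies $W_e,W_d\ge K+n-g$.

*Proof.* Consider a connected component of either graph, with $Q$ message symbols and $P$ code symbols. By Lemma 2, each window contains at most $P$ of these message symbols. Summing over the $K$ windows gives $nQ\le KP$.

When summed over all components, both sides equal $nKb$. Hence $nQ=KP$ in every component, and $Q$ is a positive multiple of $K/g$. There are therefore at most $gb$ components. The graph has $(K+n)b$ vertices, so it has at least $(K+n-g)b$ edges. ∎

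By Lemma 1, the codes of [5] thus have the least possible encoding weight.

**Theorem 2.** If $K>2n$ and $U\ge\delta\ge1$, every code of rate $n$ satisfies $W_e,W_d\ge K+n+\delta$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Let $U<\delta$. Suppose either that $K>3n$ and $2u+\delta\le n$, or that $K\ge2n^2$. Then there is a scalar code of rate $n$ with $W_e=W_d=K+n-g$.

**Theorem 4.** Let $U\ge\delta\ge1$, $K>3n$ and $3u+\delta\le n$. Then there is a code of rate $n$ with $W_e=W_d=K+n+\delta$ and $b\le4K\delta$.

*Proof of Theorems 3 and 4.* Both codes are obtained from Lemma 3 in Appendix C. ∎

**Theorem 5.** Let $4(U+1)\le D+1<K/3$. The capacity of the SNI-SUICP is $1/(D+1)$. Over all codes of rate $D+1$, including vector and nonlinear codes,

$$\min W_e=\min W_d=\begin{cases}K+D+1-g,&\text{if }\delta=0\text{ or }U<\delta,\\[2pt] K+D+1+\delta,&\text{if }U\ge\delta\ge1.\end{cases}$$

A single code with a $0/1$ encoding matrix attains both minima over every finite field. Each message symbol occurs in at most two code symbols and reads at most two. In the first case the code is scalar.

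*Proof.* The lower bounds are Theorems 1 and 2. If $\delta=0$, then $g=n$, and we apply Lemma 3 to a single vertex. If $U<\delta$, then $2u+\delta\le n/2+n/2$, so Theorem 3 applies. If $U\ge\delta\ge1$, then $3u+\delta<4u\le n$, so Theorem 4 applies. Since no code has rate below $n$, the capacity is $1/n$. ∎

**Corollary 1.** Let $\delta\ge1$, and suppose that $3\delta\le n<K/3$ or $K\ge2n^2$. A code of rate $n$ with the encoding weight of the AIR matrix exists if and only if $U<\delta$.

*Proof.* Combine Lemma 1 with Theorems 2 and 3. When $u\le\delta$ and $3\delta\le n$, we have $2u+\delta\le n$. ∎

**Remark 2.** Some lower bound on $K/n$ is necessary in Theorem 5. For $(K,D,U)=(11,8,1)$ we have $4u\le n$ and $U<\delta=2$. However, $R_k$ knows only $x_{k+9}$. The side-information graph is a directed 11-cycle, whose least rate is $10>n$.

**Example 1.** Let $(K,D,U)=(23,6,1)$, so that $g=1$ and $\delta=2$. Theorem 3 gives

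$$\begin{aligned}
c_1&=x_5+x_{12}+x_{19}+x_{21}, & c_2&=x_3+x_7+x_{14}+x_{19},\\
c_3&=x_1+x_8+x_{10}+x_{17}, & c_4&=x_6+x_{13}+x_{15}+x_{22},\\
c_5&=x_0+x_3+x_8+x_{13}+x_{20}, & c_6&=x_4+x_9+x_{16}+x_{20},\\
c_7&=x_2+x_4+x_{11}+x_{18}.
\end{aligned}$$

Six receivers read two code symbols:

| Receiver | $R_0$ | $R_2$ | $R_3$ | $R_8$ | $R_{14}$ | $R_{16}$ |
|---|---|---|---|---|---|---|
| Decodes from | $c_5-c_2$ | $c_7-c_6$ | $c_5-c_3$ | $c_5-c_4$ | $c_2-c_1$ | $c_6-c_5$ |

Every other receiver reads one, so $W_e=W_d=29$. For $U=2$, every code of rate 7 has both weights at least 32.

**Example 2.** For $(K,D,U)=(37,7,1)$, the best AIR rate in [7, Table I] is $8+2/9$. Here $\delta=3$, and Theorem 5 gives a scalar code of rate 8 with the optimal weights $W_e=W_d=44$.

**Example 3.** For $(K,D,U)=(33,7,1)$ we have $\delta=1$. The graph used for Theorem 4 consists of two vertices joined by paths of lengths 2, 2 and 5. It has $V=8$ and $E=9$, and gives the optimal weights 42. For $U=0$ the optimal weights are 40.

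## V. Discussion

For $4(U+1)\le D+1<K/3$, we have found the sparsest codes of rate $D+1$. When $\delta\ge1$, the minimum weight in this range changes only as $U$ reaches $\delta$, and then rises by $\delta+g$. The following questions remain open.

- Theorem 4 uses vector codes. What are the minimum weights of scalar codes when $U\ge\delta$?
- What are the minimum weights when $K\le3(D+1)$, or when $U$ is beyond the ranges of Theorems 3 and 4?

## Appendix A

### Proof of Lemma 3

*Construction.* For each vertex $a$, lay its gaps end to end around $\mathbb Z_K$ in the arranged order. Call the points where gaps meet *marks*. Assign to each leaving edge the mark where its out-gap starts, and to each entering edge the mark where its in-gap ends. By (A2), no mark is assigned to two edges.

Take all $K$ rotations of this marked circle, for every vertex. Given an edge $e$ from $a$ to $a'$ and a position $r$, exactly one circle of $a$ and one circle of $a'$ have the mark of $e$ at $r$. Identify these two marks. Each resulting mark is a message symbol at its position. Each circle is a code symbol, equal to the sum of its marks.

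*Counting.* A mark lying on only one circle starts a long gap or an in-gap. An identified mark starts an out-gap on one circle and, by (A2), a long gap or an in-gap on the other. So the message symbols correspond bijectively to the long gaps and in-gaps.

Since $\sum_a s(a)=nE$, a set consisting of one circle per vertex contains

$$\sum_a\frac{K-s(a)}{n}+E=\frac{KV}{n}\tag{1}$$

such gaps. By rotational symmetry, each position carries $b=KV/n$ message symbols. There are $KV=nb$ code symbols. Exactly $KE$ message symbols occur twice, so $W_e=K+KE/b=K+nE/V$.

*Decoding.* Let $v$ be a message symbol at position $k$. Every gap has length at least $u$.

*Case (i): $v$ starts a long gap on a circle $c$.* The preceding mark is at or before $k-u$, and the next mark is at $k+n$. So $v$ is the only term of $c$ with position in $[k-U:k+D]$, and $R_k$ decodes it from $c$.

*Case (ii): $v$ starts an in-gap of length $n-w$ on a circle $c$.* This gap ends at a symbol $z$ in position $r=k+n-w$. The symbol $z$ starts an out-gap of length $w$ on another circle $c'$.

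By (A2), the mark following $z$ on $c$ is at or after $k+n$. Thus $v$ and $z$ are the only terms of $c$ in $[k-U:k+D]$. By (A1), the marks on either side of $z$ on $c'$ are at

$$r-n=k-w\le k-u\qquad\text{and}\qquad r+w=k+n.$$

Thus $z$ is the only term of $c'$ in that interval, and $R_k$ decodes $v$ from $c-c'$.

Case (ii) occurs $KE$ times, so $W_d=W_e$.

*Trees.* Suppose the graph is a tree with $n/g$ vertices. Use one circle per vertex. Rotate the circles successively along the tree so that the two marks of each edge coincide, and identify them. By (1), there are $K/g$ message symbols.

In both decoding cases, a symbol at position $k$ led to a symbol at position $k+n$. Hence the occupied positions contain a coset of the subgroup $n\mathbb Z_K=g\mathbb Z_K$, which has order $K/g$. So each position of this coset carries exactly one symbol, and no other position is occupied.

The rotations of this configuration by $0,1,\dots,g-1$ form a scalar code with $n$ code symbols. It is decoded as above, and both weights equal $K+gE=K+nE/V$. ∎

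## Appendix B

### Proof of Theorem 2

Write $K=\kappa n-\delta$ or $K=\kappa n+\delta$, where $\kappa\ge2$.

**Case (i): $K=\kappa n-\delta$.** We show that, in either graph, every code symbol has at least $\kappa+1$ neighbors. The weight is then at least $(\kappa+1)n=K+n+\delta$.

Suppose a code symbol $c$ has at most $\kappa$ neighbors, and list them cyclically by position. By (P2), consecutive neighbors are at distance at most $n$. Hence there are exactly $\kappa$ of them, at consecutive distances $n-\delta_i$, where $\delta_i\ge0$ and $\sum_i\delta_i=\delta$.

After a rotation, two consecutive neighbors $v,v'$ have positions $0,d$, with $n-\delta\le d<n$. Any two consecutive distances add up to at least $2n-\delta>n$. So $v$ is the only neighbor of $c$ in the window $J=[d-n:d-1]$, and $v'$ is the only one in the window $J'=[1:n]$. Since $\delta\le U$, receiver $R_0$ knows no message in $[d-n:d]$.

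*Encoding graph.* By (P1) for $J'$, the symbol $c$ is a bijective function of $v'$ when all other message symbols are fixed. Start from any assignment and change $v'$, thereby changing $c$. By (P1) for $J$, we can restore the original codeword by changing symbols in $J$. This must change $v$, the only neighbor of $c$ in $J$.

We now have two assignments with the same codeword. They differ only in $[d-n:d]$, and they differ at position $0$. Receiver $R_0$ cannot distinguish them, a contradiction.

*Decoding graph.* Fix the messages outside $J'$, and let $S$ consist of the $nb-1$ symbols in $J'$ other than $v'$. No symbol of $S$ reads $c$. Within $J'$, a receiver $R_i$ with $i\in J'$ knows only messages at positions at most $i-u$, and $i-u\le n-u<d$.

Decoding in increasing order of position therefore expresses $S$ as a function of the $nb-1$ code symbols other than $c$. This function does not involve $v'$. It is onto $\mathcal A^{nb-1}$, and hence bijective. Consequently, changing $v'$ alone changes no code symbol except $c$. By (P1), $c$ runs through $\mathcal A$ as $v'$ does.

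Changing $v'$ affects neither $v$ nor the side-information of $R_0$. So, for every assignment, the decoder of $v$ remains correct when $c$ is replaced by a constant. We may therefore delete the edge $vc$ and still have a valid code. Then $c$ has no neighbor in $J$, contradicting (P2).

**Case (ii): $K=\kappa n+\delta$.** We show that, in either graph, every code symbol has at most $\kappa-1$ neighbors of degree one. All remaining message symbols have degree at least two. The weight is then at least $2K-(\kappa-1)n=K+n+\delta$.

Suppose $c$ has at least $\kappa$ neighbors of degree one. By (P3), their consecutive distances are at least $n$, so there are exactly $\kappa$ of them. After a rotation, two of them, $v$ and $v'$, have positions $0$ and $d$, with $n<d\le n+\delta<K$.

*Encoding graph.* Changing $v$ alone changes only $c$, and by Lemma 2 it makes $c$ run through $\mathcal A$. The same holds for $v'$. Start from an assignment $x$ and change $v$. Restore the original codeword in two ways:

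- obtain $x'$ by changing $v'$;
- obtain $x''$ by changing symbols in $[1:n]$, using (P1).

The assignments $x$ and $x''$ differ only in $[0:n]$. For $1\le i\le\delta$, receiver $R_i$ knows no message in this interval, because $\delta\le U$. Therefore $x''_i=x_i=x'_i$ for these $i$.

It follows that $x'$ and $x''$ differ only in the window $[\delta+1:\delta+n]$. They have the same codeword but different values of $v'$, contradicting (P1).

*Decoding graph.* For fixed side-information of $R_0$, the decoder of $v$ maps the values of $c$ onto $\mathcal A$, and is therefore bijective. Thus $c$ is a function of $v$ and the side-information of $R_0$. In particular, it depends on no symbol in $[1:n-1]$.

The same argument for $v'$ shows that $c$ depends on no symbol in $[d-U:d-1]$. This interval contains $n$, because $d-U\le n<d$. So $c$ depends on no symbol in the window $[1:n]$, contradicting (P1). ∎

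## Appendix C

In both proofs we first build a graph whose loads are congruent to $\delta$ modulo $n$. If $K\not\equiv\delta$, then $K\equiv-\delta$, and we *interchange* the two weights on every edge. At a vertex of degree $d$, this replaces the load $s$ by $dn-s$. The hypothesis $K>3n$ gives $K\ge3n+\delta$ in the first case and $K\ge4n-\delta$ in the second.

### Proof of Theorem 3

Put $m=n/g$ and $a_j=j\delta\bmod n$. Call $j\in[1:m-1]$ *good* if $u\le a_j\le n-u$, and *bad* otherwise. Since $a_1=\delta$ and $a_{m-1}=n-\delta$, the indices $1$ and $m-1$ are good.

Form a tree on $[1:m]$ with root $m$. The parent of $m-1$ is $m$, and the parent of any smaller $j$ is the least good index greater than $j$. Bad indices are leaves, and the subtree rooted at a good index $j$ is $[1:j]$.

On the edge from $j$ to its parent, put weight $a_j$ at $j$ if $j$ is good, and weight $\delta$ if $j$ is bad. The other weight is $n$ minus this one. All weights are at least $u$. The weight at $j$ is congruent to $\delta$ times the size of its subtree, so every non-root load is congruent to $\delta$. The root has load $\delta$.

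By Lemma 3, it suffices to orient the edges and find arrangements, since $nE/V=n-g$.

If $K\ge2n^2$, every degree is less than $n$ and every load is less than $n^2$, with or without interchanging. Each vertex has more than $n$ long gaps, and Remark 1 applies to any orientation.

Now let $K>3n$ and $2u+\delta\le n$. If $j$ is bad, write $j\delta\equiv t\pmod n$ with $|t|<u$. Then $0<t+\delta<n-u$. So $j+1$ can be bad only if $t+\delta<u$, which forces $t<0$. In that event the representative $t+\delta$ for $j+1$ is positive, so $j+2$ is good. Hence no three consecutive indices are bad, and all degrees are at most four.

The loads are as follows. In the last two rows, $t$ is the representative for the first bad child of the vertex.

| Degree | Weights toward children | Weight toward parent | Load | Load after interchanging |
|---|---|---|---|---|
| 1 | | | $\delta$ | $n-\delta$ |
| 2 | | | $\delta$ or $n+\delta$ | $2n-\delta$ or $n-\delta$ |
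| 3 | $\delta-t,\ n-\delta$ | $t+\delta$ | $n+\delta$ | $2n-\delta$ |
| 4 | $\delta-t,\ n-\delta,\ n-\delta$ | $t+2\delta$ | $2n+\delta$ | $2n-\delta$ |

If the weights are interchanged, then $K\ge4n-\delta$. Every vertex has at least two long gaps, and Remark 1 applies.

Otherwise $K\ge3n+\delta$, and we direct all edges toward the root. A vertex of degree at most three has at least two long gaps and in-degree at most two, so Remark 1 applies to it. A vertex of degree four has at least one long gap. Order its gaps as

$$\delta-t,\quad n-\delta,\quad n-\delta,\quad\text{all long gaps},\quad t+2\delta.$$

Here $t<0$, so $(\delta-t)+(n-\delta)>n$. Also $2(n-\delta)\ge n$. Thus (A1) and (A2) hold. ∎

### Proof of Theorem 4

Let $I=[u:u+\delta-1]$. For $(\alpha,\beta)\in I^2$, put $\gamma=n+\delta-\alpha-\beta$. The hypotheses $\delta<u$ and $3u+\delta\le n$ give $\alpha,\beta,\gamma\in[u:n-u]$.

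For each pair $(\alpha,\beta)$, create a left vertex and a right vertex. Give each of them three half-edges, of weights $\alpha,\beta,\gamma$. As the pair varies, each of $\alpha,\beta,\gamma$ takes every residue modulo $\delta$ exactly $\delta$ times. We can therefore match

- the left $\alpha$'s with the right $\gamma$'s,
- the left $\gamma$'s with the right $\alpha$'s,
- the left $\beta$'s with the right $\beta$'s,

so that matched weights $w,w'$ satisfy $w+w'\equiv n\pmod\delta$.

In each matched pair, one weight lies in $I$ and the other is at most $n-u$. Hence $w+w'<n+\delta$, and so $w+w'=n-i\delta$ for some integer $i\ge0$. Join the two vertices by a path with $i$ new interior vertices, whose edges have the weights

$$(w,\ n-w),\quad(w+\delta,\ n-w-\delta),\quad\dots,\quad(w+i\delta,\ w').$$

All weights are at least $u$. Every vertex has degree two or three and load exactly $n+\delta$. Summing the loads gives

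$$nE=(n+\delta)V.$$

If $K\equiv\delta$, then $K\ge3n+\delta$, and every vertex has at least two long gaps. Otherwise we interchange the weights. The loads become $n-\delta$ or $2n-\delta$, while $K\ge4n-\delta$, so again there are at least two long gaps.

Remark 1 and Lemma 3 now give a code with $W_e=W_d=K+n+\delta$. There are $3\delta^2$ paths, each with fewer than $n/\delta$ interior vertices. Thus $V\le2\delta^2+3n\delta\le4n\delta$, and $b=KV/n\le4K\delta$. ∎
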